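# A Sharp Threshold for Influence Maximization with Reinforcement in Multilayer Social Networks

Claude

*Autonomous unpublished manuscript*

***Abstract*—A user who meets the same message on two platforms may respond more strongly than the two exposures would suggest separately. Such reinforcement destroys submodularity, and even subadditivity. We extend the hybrid propagation model of Chang, Liu, and Liu by letting every node apply independent random monotone rules to neighbors in any layers. We assume that a rule consults at most $r$ nodes, and that a consulted node is simply copied with conditional probability at least $c>0$. The *load* $\rho$ bounds the expected number of consultations per node. We prove that $\rho=1$ is a computational threshold. (1) For fixed $\rho<1$, $r$, and $c$, the spread on every graph is within a constant factor $K$ of a coverage function. Reverse sampling then gives a $(1-1/e-\epsilon)/K$ approximation in near-linear expected time. Our bound on $K$ is very large in general, but tends to $1$ as $c\to1$. (2) For every $\rho>1$, $r\ge2$, and $c<1$, approximation within some factor $n^{\tau}$, $\tau>0$, is NP-hard. (3) For threshold models whose threshold distribution function is a polynomial with nonnegative coefficients and positive linear term, any fixed positive probability of never adopting yields a constant factor, whatever the load. The general case $\rho=1$ remains open.**

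***Index Terms*—Influence maximization, Multilayer social networks, Complex contagion, Reverse influence sampling, Computational phase transition**

## I. Introduction

Influence maximization (IM) asks for $k$ seed nodes whose cascade is as large as possible in expectation [2]. Chang, Liu, and Liu [1] study it across several platforms. In their *hybrid propagation model*, each layer follows the independent cascade (IC) or linear threshold (LT) rule, and interlayer edges transmit at random. They remark that other diffusion models can be incorporated, and they motivate their objective by the amplifying effect of activations on several platforms.

These two ideas conflict with the available theory. Once amplification is part of the diffusion, two exposures can be worth more than their sum, and the spread is no longer submodular. Arbitrarily small effects of this kind can make IM polynomially inapproximable [3], [4].

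**Reinforced Multilayer Influence Maximization Problem.** We ask when the hybrid model can accommodate reinforcement and still admit a guarantee. Our rules may be arbitrary monotone functions of boundedly many neighbors, provided that each neighbor also has some chance to succeed alone. The answer is governed by the expected number of neighbors that a node consults. In the original hybrid model, this *load* is the total incoming edge weight.

**Challenges and Solutions.** When the load is below one, the backward history of a typical node is short. This does not make the problem local. Out-degrees are unbounded, so the spread can be dominated by rare histories of length $\Theta(\log n)$. Replacing each rule by a submodular bound can lose a constant per step, and hence a power of $n$ overall (Example 2).

We therefore keep the rules exactly and change how seeds combine. Each seed runs its own reinforced cascade, and we take the union of the results. This gives a coverage function. Our main theorem says that cooperation between different seeds adds only a constant factor to it.

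To prove this, we change a few rules in a successful history so that one seed suffices. The changes lie near that seed. Whenever many changes are needed, they make a much larger part of the history redundant, and such parts are exponentially unlikely.

**Contributions.** For rules of arity at most $r$ with copy parameter $c>0$ (Definition 1), we obtain the following.

- For load $\rho<1$, we bound the spread by $K(\rho,r,c)$ times a coverage function. The graph may have cycles and any degrees, and every node may be non-submodular.
- In the same regime, we give a constant-factor algorithm with near-linear expected running time.
- We prove polynomial inapproximability for every $\rho>1$, $r\ge2$, and $c<1$.
- We replace the load condition by a fixed positive failure probability when each node has a single conjunctive rule.

**Roadmap.** Section II discusses earlier work. Section III gives the model and the main theorems. Section IV presents the algorithm, and Section V the pruning framework behind it. Section VI concludes. The remaining proofs are in the Appendix.

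## II. Related Work

**Submodular influence maximization.** Kempe et al. [2] obtained a $(1-1/e-\epsilon)$ approximation for IC and LT, and Mossel and Roch [5] extended it to submodular threshold functions. Reverse sampling [6], [7] made the guarantee scalable, and Seddighin [8] and Zhang [9] recently achieved near-linear time for all budgets. For heterogeneous layers, Kuhnle et al. [10] require each layer to be a mixture of deterministic submodular models. Chang et al. [1] develop multilayer reverse sampling for IC and LT layers.

**Non-submodular influence maximization.** The closest work is by Li et al. [3]. They obtain the ratio $(1-\varepsilon)^L(1-1/e)$ when $L$ nodes are $\varepsilon$-almost submodular, and polynomial hardness when $L$ is polynomial in $n$. Schoenebeck and Tao [4] ask whether assumptions on the network or the cascade can avoid worst-case hardness. They prove polynomial hardness for every fixed 2-quasi-submodular rule, and give an algorithm for one-way hierarchical blockmodels. The sandwich method [11] gives instance-dependent ratios. Chen and Mossel [12] establish a phase transition for Ising models with bounded degree and constant budget. *Below load one, our ratio depends only on $\rho$, $r$, and $c$. It does not depend on the topology, the budget, the cascade depth, or the number of non-submodular nodes.*

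**Tools.** Our reduction adapts the amplification trees of [3], [4] and the known link between unanimity thresholds and vertex cover [13]. Comparing probabilities by local modification is a standard method in percolation [14]. We also use Reimer's inequality [15].

## III. Preliminaries

Let $V$ be the set of nodes of all layers, with $n=|V|\ge2$.

### A. The Reinforced Hybrid Propagation Model

Each node owns finitely many *channels*. Every channel $g$ independently draws an *outcome* $(T_g,\varphi_g)$ from an explicitly listed finite distribution. Here $T_g\subseteq V$ is the set of *consulted* nodes, possibly from different layers. The function $\varphi_g:2^{T_g}\to\{0,1\}$ is monotone, with $\varphi_g(\emptyset)=0$. The channel is *live* if $T_g\ne\emptyset$. It *copies* $u$ if $T_g=\{u\}$ and $\varphi_g(\{u\})=1$. A *configuration* specifies all outcomes.

**Propagation process.** Initially the seeds $S$ are active. When the active set is $A$, channel $g$ *fires* if $\varphi_g(A\cap T_g)=1$. Its owner is then active from the next round on. We write $I(S)$ for the final active set.

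**Definition 1.** (($\rho,r,c$)-network). *For $\rho>0$, $r\ge1$, and $c\in(0,1]$, we require:*

1. *Load: $\sum_{g\text{ owned by }v}\mathbb E|T_g|\le\rho$ for every node $v$.*
2. *Arity: $|T_g|\le r$ for every outcome.*
3. *Copying: $\Pr[g\text{ copies }u]\ge c\Pr[u\in T_g]$ for all $g$ and $u$.*

The model of [1] is the case $r=c=1$. An IC or interlayer edge is a channel that copies its tail with the edge probability. The LT rule is one channel that copies at most one in-neighbor [2].

**Example 1.** *Let $\psi(x)=\sum_{j=1}^r a_jx^j$ with $a_j\ge0$ and $\psi(1)\le1$. A $\psi$-node has in-weights $w_u$ of sum at most one, and a threshold with distribution function $\psi$ on $[0,1]$. With probability $1-\psi(1)$ it never adopts unless seeded. LT is the case $\psi(x)=x$.*

*One channel realizes such a node. With probability $a_j$, it draws $j$ in-neighbors independently according to $w$ and requires all of them. Each draw fails with probability $1-\sum_u w_u$, in which case the channel is not live. It fires on $A$ with probability $\psi(\sum_{u\in A}w_u)$, and these probabilities determine the law of the cascade. If $a_1>0$, Definition 1 holds with $\rho=\psi'(1)$ and $c=a_1/\psi'(1)$.*

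We call a network *conjunctive* if each node owns at most one channel and every live outcome fires exactly when all consulted nodes are active. Networks of $\psi$-nodes are conjunctive.

### B. Problem Definition

**Definition 2.** (Spread and solo spread). *With all cascades run in the same configuration, let*

$$\sigma(S)=\mathbb E|I(S)|,\qquad \hat I(S)=\bigcup_{o\in S}I(\{o\}),\qquad \hat\sigma(S)=\mathbb E|\hat I(S)|.$$

The function $\hat\sigma$ is a coverage function, and $\hat\sigma\le\sigma$.

**Problem 1.** (R-MLIM). *Given a network and a budget $k$, find $S\subseteq V$ with $|S|=k$ that maximizes $\sigma(S)$.*

**Example 2.** *In one stage, two relays each copy an input node with probability $1/2$. The output node copies each relay with probability $1/8$ and requires both with probability $1/4$. This is a $(3/4,2,1/3)$-network. Seeding one relay activates the output with probability $1/8$, and seeding both does so with probability $1/2$.*

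*A stage transmits with probability $3/16$. Dropping the conjunction gives $2/16$, and replacing it by a disjunction gives $5/16$. Put $h$ stages in series, followed by $16^h$ nodes that copy the last output with probability $1/2$. The first node has spread $\Theta(3^h)$, while the two surrogates give $\Theta(2^h)$ and $\Theta(5^h)$. Both err by a power of $n$.*

### C. Problem Analyses

**Theorem 1.** *Let $\psi$ be a nonlinear polynomial as in Example 1, with rational coefficients and $\psi(1)=1$. For some $\tau>0$, R-MLIM on networks of $\psi$-nodes is NP-hard to approximate within a factor $n^\tau$. Hence, for each $\rho>1$, $r\ge2$, and $c<1$, the same holds on $(\rho,r,c)$-networks for some $\tau>0$.*

*Proof.* Take a vertex cover instance with $N$ vertices, none isolated, and budget $k<N$. A *detector* on at most $N$ input nodes is a complete binary tree of $\psi$-nodes. Each leaf divides weight one equally among the inputs. Each internal node gives weight $1/2$ to each child. If all inputs are active, the root surely becomes active.

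Suppose instead that one input is held inactive and the others active. A leaf is active with probability at most $1-1/N$. With $\gamma=1-2\psi(1/2)>0$, each level maps the activation probability $x$ to $x-\gamma x(1-x)$. This multiplies the odds $x/(1-x)$ by

$$1-\frac{\gamma}{1+\gamma x}\le\frac1{1+\gamma}.$$

With height $\lceil2\ln N/\ln(1+\gamma)\rceil$, the root is active with probability at most $1/N$. A detector has $\Gamma=N^{O(1)}$ nodes.

Give each vertex a detector whose inputs are the roots of its neighbors' detectors. Add $N^2$ output detectors whose inputs are all vertex roots. Each output root has $N\Gamma$ followers, which give it weight one.

Seeding the roots of a vertex cover activates all $N^3\Gamma$ followers. If there is no cover of size $k$, any $k$ seeds miss both detectors of some edge. Whichever of these two roots activates first does so with the other inactive. So with probability at least $1-2/N$, neither activates. An unseeded output detector therefore succeeds with probability at most $3/N$, and

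$$\sigma(S)\le (N+N^2)\Gamma+kN\Gamma+3N^2\Gamma\le6N^2\Gamma .$$

The gap is $N/6$, and $n=N^{O(1)}$. For the last claim, take $\psi(x)=(1-a)x+ax^2$ with a small rational $a>0$. □

Our main theorem concerns the other side of the threshold.

**Theorem 2.** *For all $\rho<1$, $r\ge1$, and $c\in(0,1]$, there is a constant $K=K(\rho,r,c)$ such that, in every $(\rho,r,c)$-network and for all $S\subseteq V$ and $t\in V$,*

$$\Pr[t\in I(S)]\le K\,\Pr[t\in\hat I(S)].\tag{1}$$

*In particular, $\hat\sigma\le\sigma\le K\hat\sigma$. For fixed $\rho$ and $r$, one can take $K\to1$ as $c\to1$.*

**Theorem 3.** *Fix $p\in(0,1)$. In conjunctive networks that satisfy the arity and copying conditions, and whose channels are each live with probability at most $p$, inequality (1) holds with a constant $K=K(p,r,c)$.*

Together with Theorem 4 below, Theorems 1 and 3 classify the nonlinear polynomials of Example 1 with rational coefficients and $a_1>0$. A constant factor is achievable if $\psi(1)<1$, and the problem is polynomially inapproximable if $\psi(1)=1$.

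## IV. Theoretical Algorithms

**Solo Reverse Influence Sampling.** A *backward search* starts with a set of pending nodes. It repeatedly removes a pending node, draws the outcomes of its channels, and makes all newly encountered consulted nodes pending.

**Lemma 1.** *For $\rho<1$, there are $\lambda>0$ and $\beta\in(0,1]$, depending only on $\rho$ and $r$, with the following property. The number $Z$ of live channels found by a backward search from at most $j$ nodes satisfies $\mathbb E e^{\beta Z}\le e^{\lambda j}$. This remains true if a fixed set of channels is ignored.*

To generate a *solo reverse reachable set* $R$:

1) Choose $t\in V$ uniformly and run a backward search from $t$.
2) For each node $o$ found, simulate the cascade from $\{o\}$ on the drawn outcomes.
3) Let $R$ consist of those $o$ whose cascade reaches $t$.

A node that the search does not find cannot activate $t$. Hence $\hat\sigma(S)=n\Pr[S\cap R\neq\emptyset]$.

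**Algorithm 1** SoloRIS

**Input:** the network, $k$, and $\epsilon,\delta\in(0,1)$. **Output:** $S$.

1. Generate $\theta=\lceil12n\epsilon^{-2}\ln(2n/\delta)\rceil$ independent solo reverse reachable sets.
2. Set $S\leftarrow\emptyset$.
3. While $|S|<k$, add a new node that lies in the most sets not yet met by $S$.
4. Return $S$.

**Theorem 4.** (Theoretical guarantee). *Assume the hypotheses of Theorem 2 or Theorem 3, and let $S^*$ be optimal for R-MLIM. With probability at least $1-\delta$,*

$$\sigma(S)\ge\frac{1-1/e-\epsilon}{K}\,\sigma(S^*).$$

**Theorem 5.** (Time complexity). *Let $m\ge n$ be the input size, and assume unit-cost arithmetic and random numbers. SoloRIS always takes time polynomial in $m$, $1/\epsilon$, and $\log(1/\delta)$. For fixed $\rho<1$ and $r$, its expected time is $O(m+n\epsilon^{-2}\log(n/\delta)\log m)$.*

## V. Pruning Framework

### A. Framework Overview

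Fix $S$ and $t\notin S$. A configuration is *successful* if $t\in I(S)$. Add a channel $g_0$ that has no owner and always copies $t$.

**The cluster.** Form a digraph whose vertices are the seeds and the live channels. Channel $g$ has an arc to each seed in $T_g$, and to each live channel owned by a node of $T_g\setminus S$. Seeds have no outgoing arcs. The *cluster* $\mathcal C$ is the part reachable from $g_0$. Let $\mathcal N_y$ be the set of channels of $\mathcal C$ that have a path of at most $y$ arcs to a seed.

**Switching.** A seed *stands for* itself, and a channel stands for its owner. To *switch* $g$ toward an out-neighbor $h$ is to make $g$ copy the node that $h$ stands for. This keeps the arc from $g$ to $h$ and creates no arc.

**Supports.** In a successful configuration, represent each seed by itself, and each other active node by one channel that activated it. The *supports* of a representing channel are the representatives of those consulted nodes that became active before its owner. The only support of $g_0$ is the representative of $t$.

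Let $W$ be the set of channels reachable from $g_0$ along supports. The support arcs are acyclic. Each channel of $W$ has between $1$ and $r$ supports, and it fires whenever the nodes they stand for are active.

### B. Chains of Blocks

Fix integers $\alpha\ge2$ and $\ell\ge1$, and put $\eta=1/(4\alpha)$.

**Definition 3.** (Block). *A block is a set $B$ of at most $\ell$ channels of $\mathcal C$, with an entry in $B$ and an exit vertex outside $B$. Each channel of $B$ is labeled in one of two ways:*

- *An intact channel belongs to $W$, points to all its supports, and costs $1$.*
- *A switched channel points to exactly one out-neighbor and costs $\alpha$.*

*The pointers must be acyclic, must end in $B$ or at the exit, and must reach all of $B$ from the entry. A chain is a sequence of blocks in which each exit is the next entry. Its cost is the sum of all costs in its blocks.*

Every arc between distinct vertices gives a block of cost $\alpha$. The next lemma shows that, with large blocks, the cost per channel can be brought close to one.

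**Lemma 2.** *There is $\ell=\ell(\alpha,r)$ with the following property. If $a$ channels, including $g$, are reachable from $g\in W$ along supports, then some chain from $g$ to a seed costs at most $(1+\eta)a+\alpha\ell$.*

### C. Reduction to One Seed

**Lemma 3.** *Take $\ell$ from Lemma 2 and an integer $Y_0\ge16\alpha^2\ell$. To each successful configuration one can assign an integer $Y\ge Y_0$, disjoint sets $U,Q$ of channels of $\mathcal C$, disjoint sets $J,J'\subseteq U$, and nodes $u_g\in T_g$ for $g\in J$, such that:*

*(a) $|\mathcal N_y|\le6\alpha^2(y+Y)$ for every integer $y\ge1$.*

*(b) $|J|+|J'|\le18\eta Y/\alpha$.*

*(c) Consider any configuration in which each $g\in J$ copies $u_g$ and $U\setminus J$ keeps its outcomes. In it, $t\in\hat I(S)$ and $J\cup J'\subseteq\mathcal N_{3Y}$.*

*(d) Each channel of $Q$ is reached from $J\cup J'$ by a path in $\mathcal C$ whose vertices after the first lie in $Q$. If $Y>Y_0$, then $|Q|\ge\eta Y-1$.*

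*(e) If the network is conjunctive, all channels of the cluster lie in $U$ after $J$ is switched.*

Parts (a)–(c) limit the cost of identifying the changes to $e^{O(\eta Y\log\alpha/\alpha)}$. Part (d) gives a gain of $e^{\beta\eta Y}$. For large $\alpha$ the gain dominates, and Appendix D uses this to prove Theorem 2.

## VI. Conclusion

For monotone rules with bounded arity and a positive copy parameter, load one separates constant-factor approximability from polynomial hardness. Below it, reverse sampling extends to reinforced hybrid networks. Two limitations remain. Our bound on $K$ is doubly exponential in a polynomial of $r$, $1/(1-\rho)$, and $\log(1/c)$, so the guarantee is qualitative. We also leave open the general case $\rho=1$, which includes the usual weighted-cascade normalization.

## Appendix

### A. Proof of Lemma 1

Choose $a\in(0,1]$ with $\rho e^{ar}<1$. Put $\lambda=a\rho e^{ar}$ and $\beta=a-\lambda$. For a live outcome,

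$$e^{\lambda|T_g|+\beta}\le e^{a|T_g|}\le1+ae^{ar}|T_g|.$$

By independence and the load condition, the channels of one node satisfy

$$\mathbb E\exp\Big(\sum_g\big(\lambda|T_g|+\beta\mathbf 1[g\text{ live}]\big)\Big)\le e^{a\rho e^{ar}}=e^\lambda .$$

Processing a node removes one pending node and adds at most $\sum_g|T_g|$. So $\exp(\lambda\cdot\#\text{pending}+\beta\cdot\#\text{live channels found})$ is a supermartingale. The search ends within $n$ steps, which gives the claim. □

### B. Proof of Lemma 2

Choose an integer $q\ge14r^2\alpha/\eta$, and then $\ell\ge2$ with $2^qr^2\ln(r\ell)\le\eta\ell/(2\alpha)$. We use induction on $a$. If $a\le\ell$, follow supports one arc at a time, at cost at most $\alpha\ell$.

Otherwise, let $A$ consist of the first $\ell$ reachable channels in a topological order. Any reachable vertex outside $A$ is a seed or reaches at most $a-\ell$ channels. It therefore suffices to find a block inside $A$ that has entry $g$, exits outside $A$ along supports, and has at most $\eta\ell/\alpha$ switched channels.

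Walk from $g$ by choosing uniformly random supports until the walk leaves $A$. Some exit $h$ has probability at least $1/(r\ell)$. Conditioned on ending at $h$, the walk is still Markov, and its relative entropy with respect to the original walk is at most $\ln(r\ell)$. Let $\pi_f$ be the probability that the conditioned walk visits $f$.

Call $f\in A$ *skewed* if some support has conditioned transition probability below $1/(2r)$. The original probability is at least $1/r$. By Pinsker's inequality, the transition at a skewed channel has relative entropy at least $1/(2r^2)$. The chain rule gives

$$\sum_{f\text{ skewed}}\pi_f\le2r^2\ln(r\ell).$$

Choose $i$ uniformly from $\{0,\dots,q-1\}$ and take $2^i$ independent conditioned walks. Label a visited channel intact if all its support arcs are used. Otherwise label it switched, pointing along one used arc. The channels reachable from $g$ along these pointers form a block with exit $h$.

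Fix an unskewed $f$ and one of its support arcs, and put $x_i=2^i\pi_f/(2r)$. Given $i$, the probability that $f$ is visited but this arc is unused is at most

$$2^i\pi_f\Big(1-\frac{\pi_f}{2r}\Big)^{2^i-1}\le2r\sqrt e\;x_ie^{-x_i}.$$

Since $x_ie^{-x_i}\le2\int_{x_i/2}^{x_i}e^{-x}dx$, these bounds sum over $i$ to at most $4r\sqrt e<7r$. Thus the expected number of switched channels is at most

$$\frac{7r^2\ell}{q}+2^qr^2\ln(r\ell)\le\frac{\eta\ell}{\alpha}.\qquad□$$

### C. Proof of Lemma 3

All ties below are broken by fixed rules.

**Heights.** Let $d(h)$ be the least cost of a chain from $g_0$ to $h$, with $d(g_0)=0$. Let $D$ be the minimum of $d$ over the seeds in $\mathcal C$, and define the *height* $H(h)=D-d(h)$. Three facts are immediate:

- Height drops by at most $\alpha$ along any arc.
- Seeds have height at most $0$.
- $H(g)$ is at most the cost of any chain from $g$ to a seed.

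**The spine.** Fix a chain of cost $D$ from $g_0$ to a seed $o$. By optimality, the height of each entry equals the cost of the chain from that entry onward. Each channel of a block has height at least that of its entry minus $\alpha\ell$.

Blocks may overlap, so give each channel the label and pointers of the last block containing it. The resulting pointers are acyclic, and every maximal pointer path ends at $o$. The *spine* $P$ is the set of channels reachable from $g_0$ along these pointers.

Spine channels of height below $y$ lie only in blocks whose entries have height below $y+\alpha\ell$. Hence, for $y\ge0$,

$$|\{g\in P:H(g)<y\}|\le y+\alpha\ell.\tag{2}$$

**The scale.** Run a breadth-first search in $\mathcal C$ from all of $P\cup W$. It assigns every other channel to a tree rooted at some $g\in P\cup W$. The *branch* of $g$ is this tree without $g$. Let $b(g)$ be its number of channels, and call it *heavy* if $b(g)\ge\alpha$. Put

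$$z(y)=\sum_{g\in P\cup W,\ H(g)<y}\Big(\mathbf 1[g\notin P]+b(g)\mathbf 1[b(g)\ge\alpha]\Big).$$

Let $Y$ be the least integer $Y\ge Y_0$ such that $z(y)\le\eta y$ for all integers $y\ge Y$. Note that $\eta Y\ge4\alpha\ell$.

**Proof of (a).** Suppose that $g\in P\cup W$, or a channel of its branch, lies in $\mathcal N_y$. Then $H(g)\le\alpha(b(g)+y)$. If $H(g)\ge Y$, then $b(g)\le\alpha+\eta(H(g)+1)$, and so

$$H(g)\le\tfrac43\big(\alpha^2+\tfrac14+\alpha y\big).$$

In either case $H(g)<L$, where $L=Y+2\alpha y$.

By (2), at most $L+\alpha\ell+z(L)\le2L$ channels of $P\cup W$ have height below $L$. With their non-heavy branches they account for at most $2\alpha L$ channels. Their heavy branches add at most $\eta L$. The total is at most $3\alpha L\le6\alpha^2(y+Y)$.

**Choice of the sets.** There is an integer $x\in[Y,2Y]$ such that

$$\text{no channel of }W\setminus P\text{ has height in }[x,x+\alpha).\tag{3}$$

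Indeed, at most $\alpha z(3Y)\le3Y/4$ values of $x$ are excluded.

The *tail* of the chain consists of the blocks whose entries have height below $x+\alpha+\alpha\ell$. Let $P^*$ be the set of spine channels that lie in tail blocks. It contains all spine channels of height below $x+\alpha$, and its pointers stay in $P^*\cup\{o\}$. Define:

- $J$: the channels of $P^*$ labeled switched, with $u_g$ the node for which the pointer's target stands.
- $J'$: the channels of $P\setminus J$ that have height below $x$ and a heavy branch.
- $U=P\cup\{g\in W:H(g)\ge x\}$.
- $Q$: the channels of $W\setminus P$ of height below $x$, together with all heavy branches whose roots have height below $x$.

Then $U\cap Q=\emptyset$, $J\cup J'\subseteq P^*$, and $|Q|=z(x)\le2\eta Y$. Considering the cost of the tail gives

$$|P^*|+(\alpha-1)|J|\le\min(D,x)+2\alpha\ell\le3Y.\tag{4}$$

**Proof of (b).** If $D\ge x$, let $g$ be the last channel of $W$, in a topological order of the supports, that has height at least $x$. If $D<x$, let $g=g_0$. In both cases $H(g)\ge\min(D,x)$.

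Every other channel reachable from $g$ along supports has height below $x$. It therefore lies in $P^*$ or is counted by $z(x)$. Lemma 2 gives

$$\min(D,x)\le(1+\eta)\big(1+|P^*|+z(x)\big)+\alpha\ell .$$

Substituting in (4),

$$(\alpha-1)|J|\le\eta|P^*|+2+2z(x)+3\alpha\ell\le8\eta Y.$$

So $|J|\le16\eta Y/\alpha$. Also $|J'|\le z(x)/\alpha\le2\eta Y/\alpha$.

**Proof of (c).** In any such configuration, all spine pointers are still arcs. So each channel of $P^*$ is in the cluster and has a path of at most $|P^*|\le3Y$ arcs to $o$.

Now seed only $o$. By induction backward along the pointers, all of $P^*$ fires. We next show, by induction backward along supports, that each $g\in W$ with $H(g)\ge x$ fires. We may assume $g\notin P^*$. Then $H(g)\ge x+\alpha$, by (3) and the definition of $P^*$. Its outcome is unchanged. Its supports have height at least $x>0$, so they are channels of $W$, and they fire by induction. Hence $g$ fires.

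The channel $g_0$ either has height at least $x$ or lies in $P^*$. So it fires, and $t\in I(\{o\})$.

**Proof of (d).** Let $f\in W\setminus P$ have height below $x$. Take a support path from $g_0$ to $f$, and let $g$ be its last spine channel. After $g$, the path cannot descend from height at least $x$ to height below $x$, by (3). So all channels after $g$ have height below $x$ and lie in $Q$.

It follows that $H(g)<x+\alpha$, so $g\in P^*$. One support of $g$ is a channel outside $P$, so $g$ is not intact. Thus $g\in J$.

Each heavy branch in $Q$ is rooted at such an $f$ or at a channel of $J\cup J'$. This proves the reachability claim. If $Y>Y_0$, minimality gives $|Q|\ge z(Y-1)>\eta(Y-1)\ge\eta Y-1$.

**Proof of (e).** In a successful conjunctive configuration, the channels of $\mathcal C$ are exactly $W$, and all arcs are support arcs. After switching, the arcs leaving channels of $P^*$ are their pointers. Every other channel of $U$ has height at least $x+\alpha$, so its supports lie in $U$. Since $g_0\in U$, the claim follows. □

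### D. Proof of Theorem 2

Reimer's inequality [15] states that $\Pr[A\,\square\,B]\le\Pr[A]\Pr[B]$ for any events in a finite product probability space. Here $A\,\square\,B$ is the event that the values on two disjoint sets of coordinates force $A$ and $B$, respectively.

The case $t\in S$ is trivial, so assume $t\notin S$. Let $\mathcal S$ be the event of success. Take $\lambda,\beta$ from Lemma 1, put $s=2e^{\lambda r}/c$, and choose $\alpha\ge2$ with

$$\frac{18}{\alpha}\ln\frac{192s\alpha^3}{\beta}\le\frac\beta4.\tag{5}$$

Fix $\zeta\in(0,1)$. Choose $Y_0\ge16\alpha^2\ell$ so large that $e^\beta\sum_{y>Y_0}e^{-\beta\eta y/4}\le\zeta$. Write $p_y=\Pr[\mathcal S,\,Y=y]$.

**Case 1: $y>Y_0$.** Fix disjoint $J,J'$ with $j=|J|+|J'|\le18\eta y/\alpha$, and fix $u=(u_g)_{g\in J}$. Let $\mathcal A$ be the event that Lemma 3 assigns $Y=y$ and these data. Let $\mathcal B$ be the event that $\mathcal S$ holds and $J\cup J'\subseteq\mathcal N_{3y}$. We claim that

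$$\Pr[\mathcal A]\le e^{-\beta(\eta y-1)}\Big(\frac s2\Big)^j\,\Pr[\mathcal B\text{ and each }g\in J\text{ copies }u_g].\tag{6}$$

Condition on the outcomes of $J\cup J'$, and consider two events on the other channels:

- $\mathcal B'$: the event $\mathcal B$ holds after each $g\in J$ is made to copy $u_g$.
- $\mathcal Q$: a backward search from the nodes originally consulted by $J\cup J'$, ignoring the channels $J\cup J'$, finds at least $\eta y-1$ live channels.

On $\mathcal A$, the outcomes on $U\setminus(J\cup J')$ force $\mathcal B'$ by (c), and those on $Q$ force $\mathcal Q$ by (d). The search starts from at most $rj$ nodes. By Reimer's inequality and Lemma 1, the conditional probability of $\mathcal A$ is at most

$$\mathbf 1[u_g\in T_g\text{ for all }g\in J]\cdot\Pr[\mathcal B']\cdot e^{\lambda rj-\beta(\eta y-1)}.$$

The event $\mathcal B'$ does not depend on the original outcomes of $J$. Averaging, and applying the copying condition to each $g\in J$, proves (6).

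Sum (6) over $u$, noting that the copying events are disjoint, and then over $J$ and $J'$. This gives

$$p_y\le e^{-\beta(\eta y-1)}\;\mathbb E\Big[\mathbf 1_{\mathcal S}\sum_{j\le18\eta y/\alpha}\binom{|\mathcal N_{3y}|}{j}s^j\Big].\tag{7}$$

Put $\mu=\beta\eta/8$ and $\xi=\mu/(6\alpha^2)=\beta/(192\alpha^3)$. The inner sum in (7) is at most $(s/\xi)^{18\eta y/\alpha}e^{\xi|\mathcal N_{3y}|}$. By (5) and (a), this is at most $e^{\beta\eta y/4}e^{\mu(3y+Y)}$, where $Y$ belongs to the configuration inside the expectation.

Let $M=\mathbb E[\mathbf 1_{\mathcal S}e^{\mu Y}]$, which is finite because the probability space is finite. We have shown

$$p_ye^{\mu y}\le e^\beta e^{-\beta\eta y/4}M .$$

Summing over $y>Y_0$ yields $M\le p_{Y_0}e^{\mu Y_0}+\zeta M$. Since $M\ge e^{\mu Y_0}\Pr[\mathcal S]$,

$$\Pr[\mathcal S]\le\frac{p_{Y_0}}{1-\zeta}.\tag{8}$$

**Case 2: $y=Y_0$.** Let $J_0\subseteq J$ consist of the channels that do not already copy $u_g$. Switch them and change nothing else. Switching creates no arc, so $\mathcal N_{3Y_0}$ can only shrink. By (a) and (c), the new configuration satisfies

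$$t\in\hat I(S),\qquad J_0\subseteq\mathcal N_{3Y_0},\qquad|\mathcal N_{3Y_0}|\le N_0:=24\alpha^2Y_0 .$$

The copying condition gives

$$\Pr[u_g\in T_g\text{ and }g\text{ does not copy }u_g]\le(1/c-1)\Pr[g\text{ copies }u_g].$$

Summing over $J_0$ and its targets as before,

$$p_{Y_0}\le\sum_{j}\binom{N_0}{j}(1/c-1)^j\,\Pr[t\in\hat I(S)]=c^{-N_0}\Pr[t\in\hat I(S)].$$

With (8), this proves (1) for $K=c^{-N_0}/(1-\zeta)$. Summing over $t$ gives $\sigma\le K\hat\sigma$.

For all $c\ge1/2$, we may use the values of $\alpha$ and $Y_0$ chosen for $c=1/2$. Letting $c\to1$ and then $\zeta\to0$ proves the last claim. □

### E. Proof of Theorem 3

Appendix D uses the load condition only to prove (6). We prove (6) again with $\lambda=0$ and $\beta=\min(1,\ln(1/p))$.

Condition on the outcomes of $J\cup J'$. Reveal the cluster of the switched configuration by searching from $g_0$ and stopping at seeds. This decides $\mathcal B'$. On $\mathcal A$ it reveals no channel of $Q$, by (e).

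Now continue the search in the original configuration, revealing one new channel at a time. On $\mathcal A$, at least $\eta y-1$ further channels are revealed. All of them must be live, since otherwise a consulted node is inactive and the conjunctions fail all the way to $t$. Each is live with conditional probability at most $p$.

So the conditional probability of $\mathcal A$ is at most

$$\mathbf 1[u_g\in T_g\text{ for all }g\in J]\cdot\Pr[\mathcal B']\cdot p^{\eta y-1}.$$

Averaging gives (6), and the rest of the proof is unchanged. □

### F. Proof of Theorem 4

This is the usual sampling argument [6], [7], applied to $\hat\sigma$. Let $F(S)$ be $n$ times the fraction of samples that meet $S$. Let $\mathrm{OPT}=\max_{|S|=k}\hat\sigma(S)$, which is at least $k$. By the Chernoff bound, each set $S$ of size $k$ satisfies

$$\Pr\Big[|F(S)-\hat\sigma(S)|>\frac\epsilon2\mathrm{OPT}\Big]\le2e^{-\theta\epsilon^2k/(12n)}\le2\Big(\frac{\delta}{2n}\Big)^k .$$

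So with probability at least $1-\delta$, all these estimates are accurate. Greedy achieves a fraction $1-1/e$ of the maximum of the coverage function $F$. Hence its output has $\hat\sigma(S)\ge(1-1/e-\epsilon)\mathrm{OPT}$. Finally, $\sigma(S)\ge\hat\sigma(S)$, and $\mathrm{OPT}\ge\hat\sigma(S^*)\ge\sigma(S^*)/K$. □

### G. Proof of Theorem 5

One sample requires a backward search and at most $n$ simulations, which gives the polynomial bound.

Now fix $\rho<1$ and $r$. In $O(m)$ time, store the prefix products of the probabilities that each node's channels are not live, and the prefix sums of the outcome probabilities. Binary search then draws the next live channel of a node, with its outcome, in $O(\log m)$ time.

A search that finds $Z$ live channels visits at most $1+rZ$ nodes. With the simulations, it takes $O((1+Z)\log m+(1+Z)^2)$ time. By Lemma 1, the expectation is $O(\log m)$. With bucketed counts, the greedy step is linear in $n$ plus the total size of the samples. The expected total is $O(m+\theta\log m)$. □
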